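# FULL-POWER ANTENNAS IN HIGH-SINR DOWNLINK BEAMFORMING WITH RAYLEIGH FADING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks how many amplifiers reach their limit when downlink beamformers are designed to minimize the largest per-antenna power. Equivalently, it asks for the rank of the worst-case noise in the dual uplink. We consider $N$ antennas with equal budgets, $K$ single-antenna users and i.i.d. Rayleigh fading. The common SINR target is taken to infinity before $N$, which gives the optimal zero-forcing design. The number of spare antennas $d=N-K$ is assumed to exceed a fixed power of $\log N$. Earlier work guarantees $d+1$ full-power antennas. We determine their number to within a factor $1+o(1)$. It is asymptotic to $2d^{3/2}\sqrt{\log(N^2/d^3)}$ when $d=o(N^{2/3})$, and it is an explicit fraction of $N$ when $d$ is of order $N^{2/3}$. All antennas reach full power at the sharp threshold $d=(\frac12N^2\log N)^{1/3}$. For $d\le N^{2/3}\log N$, we also show that one water-filling step on the pseudo-inverse identifies these antennas, up to a vanishing margin.

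## 1. INTRODUCTION

Lagrange multipliers tell a system designer which resources are scarce. In a downlink with one amplifier per antenna, they also have a physical meaning. [1] and [2] showed that minimizing the largest antenna power under SINR constraints is dual to an uplink problem in which an adversary chooses a diagonal noise covariance. The adversary places noise only on antennas that transmit at full power, so the rank of the worst-case noise counts the amplifiers that limit the array. With one user, every amplifier does. With zero-forcing to as many users as antennas, only one does. Duality does not say what happens in between.

In this paper, we answer this question for i.i.d. Rayleigh channels with equal budgets and a high common SINR target, when $d=N-K$ is at least a fixed power of $\log N$. The transition occurs on the scale $d\asymp N^{2/3}$. Well below this scale, almost all amplifiers are slack, even though the beamformer has $2dK$ free real parameters with which to equalize only $N$ powers. We find the number of full-power antennas throughout the transition, and the limiting probability that no antenna is slack.

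The high-SINR problem is a choice among the right inverses of the channel. It was formulated in [4], which showed that the pseudo-inverse need not be optimal under per-antenna constraints. For sum-rate optimal zero-forcing, [5] proved that at least $d+1$ constraints are active, by a dimension argument that applies to our objective as well. More recently, [6] and [7] minimized the peak antenna power over null-space corrections of a regularized inverse. They describe full equalization as conditional on the solvability of a quadratic system, and [6] notes that counting parameters does not settle the matter. We know of no earlier asymptotic count or threshold for this problem.

Our approach removes one constraint at a time. This idea is borrowed from work on when every training point of a classifier is a support vector [8], [9], where the object to be tested is an explicit least-squares solution. Here, removing a constraint leaves another non-smooth minimax problem. We show that it is exactly the same random problem with one antenna and one user fewer, and we solve it accurately enough by constructing a nearly worst noise.

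## 2. THE FULL-POWER SET UNDER PER-ANTENNA POWER CONSTRAINTS

The base-station sends $\mathbf x=W\mathbf u$ and the users receive $\mathbf y=H\mathbf x+\mathbf z$. The symbols in $\mathbf u$ are independent with unit power, and $H$ is $K\times N$ with i.i.d. $\mathcal{CN}(0,1)$ entries, where $1\le K\le N$. Antenna $n$ radiates $\|w_n\|^2$, where $w_n$ is the $n$th *row* of $W$. All antennas have the same budget and all users have the SINR target $\gamma$.

Scaling $W$ does not change which constraints are active, so we take the noise variance to be $1/\gamma$. After the phases of the columns of $W$ are fixed as in [3], the SINR constraints define the convex set

$$\mathcal C_\gamma=\Big\{W:\ (HW)_{kk}\ge\Big(1+\gamma\sum_{j\ne k}|(HW)_{kj}|^2\Big)^{1/2}\ \ \forall k\Big\}.\tag{1}$$

The duality of [1] takes the form

$$\alpha_\gamma=\min_{W\in\mathcal C_\gamma}\max_n\|w_n\|^2=\max_q\min_{W\in\mathcal C_\gamma}\sum_nq_n\|w_n\|^2,\tag{2}$$

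where $q$ ranges over probability vectors and $\mathrm{diag}(q)$ is the uplink noise covariance. We call a maximizing $q$ a *worst-case noise*. Every optimal $W$ minimizes the corresponding weighted sum and has $\|w_n\|^2=\alpha_\gamma$ wherever $q_n>0$. The same convex duality holds for the zero-forcing problem

$$\alpha=\min_{HW=I}\ \max_n\|w_n\|^2.\tag{3}$$

Fix an antenna $n$ and move its column $h_n$ to the last position. Let $\chi=\|h_n\|^2$. A unitary matrix $O$ depending only on $h_n$ gives

$$OH=\begin{bmatrix}H'&0\\ g^H&\sqrt\chi\end{bmatrix}.\tag{4}$$

Here $H'$, $g$ and $\chi$ are independent, and $H'$ and $g$ have i.i.d. $\mathcal{CN}(0,1)$ entries. The channel $H'$ is $(K-1)\times(N-1)$, so it has the same $d$. Primes denote quantities associated with $H'$. In particular, $W'$ solves (3) for $H'$, with value $\alpha'$. If $K=1$, then $W'$ is empty and $\alpha'=0$.

**Lemma 1** *Almost surely, (3) has a unique solution $W^\circ$, and $\mathcal S=\{n:\|w_n^\circ\|^2=\alpha\}$ has at least $d+1$ elements. For each $n$,*

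$$n\in\mathcal S\iff X_n>\alpha',\qquad \alpha-\|w_n^\circ\|^2=(\alpha'-X_n)_+,\qquad X_n=\frac{1+\|g^HW'\|^2}{\chi}.\tag{5}$$

*For all $\gamma\ge\gamma_0(H)$, the set $\mathcal S$ is both the full-power set of every optimal beamformer in (2) and the support of every worst-case noise.*

*Proof:* The first part is the argument of [5], [6]. Almost surely any $K$ columns of $H$ are linearly independent. Let $q$ be a worst-case noise for (3). If its support had at most $d$ elements, some right inverse would vanish on it, forcing $\alpha=0$. So the support, and hence $\mathcal S$, has at least $d+1$ elements. By strict convexity, two solutions agree on this support. The columns of their difference lie in $\ker H$ and have fewer than $K$ nonzero entries, so they vanish.

Next, replace $(H,W)$ by $(OH,WO^H)$, which preserves $HW=I$ and all row norms. The right inverses are now

$$\begin{bmatrix}W_1&v\\ -g^HW_1/\sqrt\chi&(1-g^Hv)/\sqrt\chi\end{bmatrix},\qquad H'W_1=I,\quad H'v=0.\tag{6}$$

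If the constraint on antenna $n$ is dropped, the optimal value is therefore $\alpha'$, and any solution has $W_1=W'$. Then $v$ vanishes on the at least $d+1$ full-power rows of $W'$, so $v=0$. Thus the relaxed solution is unique, and its $n$th row has power $X_n$.

Since $\chi$ has a density, $X_n\neq\alpha'$ almost surely. If $X_n<\alpha'$, the relaxed solution is $W^\circ$ and $\alpha=\alpha'$. If $X_n>\alpha'$, uniqueness gives $\alpha>\alpha'$. In that case $n\in\mathcal S$, because dropping a slack constraint cannot change the value of a convex problem. This proves (5).

Finally, $\mathcal C_\gamma$ contains all right inverses, so $\alpha_\gamma\le\alpha$. Any limit point $W$ of optimal beamformers as $\gamma\to\infty$ has powers at most $\alpha$, and $HW=B$ is diagonal with $B_{kk}\ge1$. Hence $WB^{-1}=W^\circ$. If $B_{kk}>1$, the $k$th column of $W^\circ$ must vanish on $\mathcal S$. This puts $e_k$ in the span of fewer than $K$ columns of $H$, an event of probability zero. So optimal beamformers converge to $W^\circ$, and $\alpha_\gamma\to\alpha$.

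It follows that antennas outside $\mathcal S$ are slack for large $\gamma$, and have $q_n=0$. For $n\in\mathcal S$, a worst-case noise with $q_n=0$ would give $\alpha_\gamma\le\alpha'$, by inserting the relaxed solution in (2). This fails for large $\gamma$, since $\alpha>\alpha'$. $\square$

Let $A=H^H(HH^H)^{-1}$ be the pseudo-inverse, with rows $a_n$ and powers $p_n=\|a_n\|^2$. Define the water level $\nu$ by

$$\sum_{n=1}^N(p_n-\nu)_+=2.\tag{7}$$

Throughout, $C_0$ is a sufficiently large absolute constant and logarithms are natural. In the range below, the $p_n$ are close to $1/d$ and fluctuate on the scale $d^{-3/2}$.

**Theorem 1** *Suppose that*

$$(\log N)^{C_0}\le d\le N^{2/3}\log N,\tag{8}$$

*and let $\varepsilon=d^{-3/2-1/20}$. With probability tending to one as $N\to\infty$, the set $\mathcal S$ contains every antenna with $p_n>\nu+\varepsilon$ and no antenna with $p_n<\nu-\varepsilon$. Moreover, with errors at most $\varepsilon$,*

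$$\|w_n^\circ\|^2\approx\alpha-(\nu-p_n)_+\quad\forall n,\qquad \alpha\approx\nu+\frac1N+\frac14\sum_n(p_n-\nu)_+^2.\tag{9}$$

We first collect the estimates needed for the proof. For matrices, $\|\cdot\|$ is the operator norm. We write $X=\tilde O(y)$ if $\|X\|\le y(\log N)^C$ except with probability $e^{-c\log^2N}$, for absolute constants $C,c>0$ and large $N$. Such bounds survive union bounds over antennas and pairs of antennas. Put

$$\rho=d^{-3/2},\qquad\theta=d^{-1/8},\qquad m=\lceil d^{9/8}\rceil .$$

Under (8), $1/N=\tilde O(\rho)$.

Let $B$ be a fixed Hermitian $M\times M$ matrix, $g$ a standard complex Gaussian vector, and $x$ a uniform unit vector. Except with probability $O(e^{-r})$,

$$|g^HBg-\mathrm{tr}B|,\ \ |Mx^HBx-\mathrm{tr}B|\ \le\ C\big(\sqrt r\,\|B\|_F+r\|B\|\big).\tag{10}$$

The first bound is Bernstein's inequality [10] and holds for $r\ge1$. The second holds for $1\le r\le cM$, by applying the first to the traceless part of $B$ and using $\|g\|^2\ge M/2$. We take $r=\log^2N$ unless stated otherwise.

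Let $s_1\ge\dots\ge s_K$ be the eigenvalues of $(HH^H)^{-1}$, and let $T=\sum_js_j=\|A\|_F^2$. For every $d\ge(\log N)^{C_0}$, the appendix shows that

$$\Pr\Big[s_j\le\frac{e^3N}{(d+j)^2}\ \ \forall j\Big]\ge1-e^{-d},\qquad T=\frac Kd\big(1+\tilde O(d^{-1/2})\big).\tag{11}$$

Let $V$ be an orthonormal basis of $\ker H$ and $\Pi=VV^H$. The singular vectors of $H$ are Haar distributed and independent of the $s_j$. Under (8), the bounds (10), (11) and polarization therefore give

$$p_n=\frac TN+\tilde O(\rho)=\frac1d+\tilde O(\rho),\qquad \Pi_{ln}=\frac dN\mathbf 1_{l=n}+\tilde O\Big(\frac{\sqrt d}N\Big).\tag{12}$$

Since (7) implies $\nu\ge(T-2)/N$, we also have $(p_n-\nu)_+=\tilde O(\rho)$.

Water levels are stable. Suppose $\sum(y_n-v)_+=2$ with every term at most $L$. Suppose also that $|y_n-\bar y_n|\le\eta$ and $\sum(\bar y_n-\bar v)_+=2+\omega$, with $|\omega|\le1$. Then

$$|v-\bar v|\le\eta+L|\omega|/2.\tag{13}$$

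Indeed, lowering $v$ by $h\le L$ raises the first sum by at least $2h/L$, and raising $v$ by $h$ lowers it by at least $2h/L$.

The main estimate is proved in the appendix.

**Lemma 2** *Assume (8) and write $W^\circ=A+VZ$. Then*

$$\|Z\|_F^2=\tilde O(N\rho),\qquad\|Z\|^2=\tilde O(N\rho\theta),\tag{14}$$

$$\alpha=\nu+\frac{2+\|Z\|_F^2}N+\tilde O(\rho\sqrt\theta)=\nu+\frac1N+\frac14\sum_n(p_n-\nu)_+^2+\tilde O(\rho\theta).\tag{15}$$

*On an enlarged probability space there are i.i.d. unit exponentials $E_{nj}$, independent of $s=(s_j)$, such that*

$$p_n-\nu=b_n-\nu_1+\tilde O(\rho\theta),\qquad b_n=\frac1N\sum_{j\le m}s_jE_{nj},\tag{16}$$

*where $\nu_1$ is defined by $N\,\mathbb E[(b_1-\nu_1)_+\mid s]=2$.*

The upper bound in (8) is used only up to a constant factor, so the lemma also applies to $H'$.

*Proof of Theorem 1:* Fix $n$. Among right inverses, $\sum_{l\ne n}\|w_l\|^2$ is uniquely minimized by taking $W_1=A'$ and $v=0$ in (6). It is also minimized by $A+\Pi e_na_n/(1-\Pi_{nn})$, since the columns of this matrix, with row $n$ set to zero, are orthogonal to $\ker H$. Comparing row norms and using (12),

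$$\frac{1+\|g^HA'\|^2}\chi=\frac{p_n}{(1-\Pi_{nn})^2}=p_n+\frac2N+\tilde O(\rho d^{-1/2}),\tag{17}$$

$$p_l'=\Big\|a_l+\frac{\Pi_{ln}a_n}{1-\Pi_{nn}}\Big\|^2=p_l+\tilde O(\rho d^{-1/2}),\qquad l\ne n.$$

Removing the $n$th term changes the sum in (7) by $\tilde O(\rho)$. Hence (13) gives $\nu'=\nu+\tilde O(\rho d^{-1/2})$.

The matrix $B=W'W'^H-A'A'^H$ is independent of $g$. Its trace is $\|Z'\|_F^2$, because $V'^HA'=0$. By (11) and (14),

$$\|B\|_F\le(2\|A'\|+\|Z'\|)\|Z'\|_F=\tilde O(N\rho\sqrt\theta).$$

Since $\chi=N(1+\tilde O(d^{-1/2}))$, equations (10) and (17) yield

$$X_n=p_n+\frac{2+\|Z'\|_F^2}N+\tilde O(\rho\sqrt\theta).$$

Subtracting the first expression in (15), applied to $H'$, we obtain

$$X_n-\alpha'=p_n-\nu+\tilde O(\rho d^{-1/16}).$$

The error is smaller than $\varepsilon$ when $C_0$ is large. The theorem now follows from (5), (15) and a union bound. $\square$

Theorem 1 describes the optimal power profile in terms of the sum-power solution. Cut the profile of the pseudo-inverse at the level that removes two units of power, and then raise the whole profile by $\alpha-\nu$. The antennas that were cut are, up to the margin $\varepsilon$, the ones that carry the worst-case noise.

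## 3. THE RANK OF THE WORST-CASE NOISE

By Lemma 1, $|\mathcal S|$ is the rank of the worst-case noise covariance at high SINR. Let $\Phi$ be the standard normal distribution function and

$$\psi(x)=\int_x^\infty(1-\Phi(y))\,dy .$$

This function decreases strictly from $\infty$ to $0$. Define $\kappa$ and $t$ by

$$\psi(t)=\kappa=\frac{2d^{3/2}}N.\tag{18}$$

**Theorem 2** *Let $N\to\infty$ with $K\ge1$ and $d=N-K\ge(\log N)^{C_0}$. Then*

$$\frac{|\mathcal S|}{N(1-\Phi(t))}\to1\ \text{ in probability},\qquad \Pr\big[|\mathcal S|=N\big]=e^{-N\Phi(t)}+o(1).\tag{19}$$

*In particular:*

1. *If $d=o(N^{2/3})$, then $|\mathcal S|=(2+o(1))\,d^{3/2}\sqrt{\log(N^2/d^3)}$ in probability.*
2. *If $d/N^{2/3}\to\lambda\in(0,\infty)$, then $|\mathcal S|/N\to1-\Phi(\psi^{-1}(2\lambda^{3/2}))$ in probability.*
3. *If $4d^3/N^2=2\log N-\log(4\pi\log N)+2x+o(1)$ for a fixed real $x$, then $\Pr[|\mathcal S|=N]\to\exp(-e^{-x})$. This probability tends to $0$ or $1$ if instead $x\to-\infty$ or $x\to+\infty$.*

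*Proof:* Suppose first that $d>N^{2/3}\log N$. Then $N\Phi(t)\to0$, so it suffices to show that no antenna is slack. For $K=1$ this is immediate from (5). Otherwise, fix $n$. By (11),

$$\|A'A'^H\|_F=O(\log^{-3/2}N),\qquad\|A'\|^2=O(N^{-1/3}).$$

Apply (10) with $r=3\log N$. Except with probability $O(N^{-2})$,

$$\chi\le N-1,\qquad(N-1)\alpha'\le(N-1)\max_lp_l'\le T'+o(1),\qquad\|g^HW'\|^2\ge T'-o(1).$$

For the last bound, note that $W'^HW'\succeq A'^HA'$. Given $H'$, the variable $\|g^HW'\|^2$ therefore stochastically dominates $\|g^HA'\|^2$. The three bounds imply $X_n>\alpha'$, and a union bound over $n$ finishes this case.

Now assume (8), so that $|t|\le2\log^{3/2}N$. The appendix shows that, with probability tending to one,

$$\sum_js_j^2=\frac{KN}{d^3}\big(1+O(d^{-1/4})\big).\tag{20}$$

Condition on a spectrum satisfying (11) and (20). The terms with $j>m$ contribute $O(N^2/m^3)$ to (20). So the variables $b_n$ in (16) are i.i.d., with some mean $\bar b$ and standard deviation $\rho_1=\rho(1+\tilde O(d^{-1/4}))$.

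The standardized variables $\xi_n=(b_n-\bar b)/\rho_1$ are sums of centered exponentials with weights $O(d^{-1/2})$. Their $k$th cumulants are thus at most $k!/\Delta^{k-2}$ in absolute value for $k\ge3$, with $\Delta=c\sqrt d$. Under this condition, the Cramér-type theorem in [15, Lemma 2.3] gives

$$\Pr[\pm\xi_1>x]=(1-\Phi(x))\Big(1+O\Big(\frac{1+x^3}\Delta\Big)\Big),\qquad0\le x\le\Delta^{1/3}.\tag{21}$$

Integrate (21) up to $\log^2N$. By (10), the remaining tail contributes $O(e^{-c\log^4N})$. Hence

$$\mathbb E(\xi_1-x)_+=\psi(x)\big(1+\tilde O(d^{-1/2})\big),\qquad|x|\le3\log^{3/2}N.$$

The level $t_1=(\nu_1-\bar b)/\rho_1$ solves $\mathbb E(\xi_1-t_1)_+=2/(N\rho_1)=\kappa(1+\tilde O(d^{-1/4}))$. Since

$$-\frac{\psi'(x)}{\psi(x)}=\frac{1-\Phi(x)}{\psi(x)}\ge\frac c{1+|x|},\tag{22}$$

it follows that $t_1=t+\tilde O(d^{-1/4})$.

Let $\eta=3d^{-1/20}$. By Theorem 1 and (16), with probability tending to one,

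$$\{n:\xi_n>t+\eta\}\subseteq\mathcal S\subseteq\{n:\xi_n>t-\eta\}.$$

We have $\eta(1+|t|)\to0$. By (21), both outer sets have binomial size, with success probability $(1+o(1))(1-\Phi(t))$ and failure probability $(1+o(1))\Phi(t)$. By (22), $N(1-\Phi(t))\ge cN\kappa/(1+|t|)\to\infty$. Both statements in (19) follow.

For item 1, $\kappa\to0$, so $t\sim\sqrt{2\log(1/\kappa)}$ and $1-\Phi(t)\sim t\kappa$. Item 2 is immediate. For item 3, the identity $\psi(t)-\psi(-t)=-t$ gives $t=-\kappa+\psi(-t)$. Hence $\Phi(t)\sim\Phi(-\kappa)$ as $\kappa\to\infty$, and $N\Phi(-\kappa)\to e^{-x}$ in the stated window. The last assertion follows because $\Phi(t)$ decreases with $\kappa$. $\square$

For example, half of the amplifiers reach full power when $d\sim(N^2/8\pi)^{1/3}$, and all of them do once $d$ passes $(\frac12N^2\log N)^{1/3}$. Below that threshold, and within the range of the theorem, the worst-case noise is singular with high probability. An algorithm that updates the noise covariance, such as the subgradient method of [1], must then approach a covariance with zero diagonal entries.

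## 4. CONCLUSION

This paper determines the number of full-power antennas, and hence the rank of the worst-case uplink noise, for i.i.d. Rayleigh channels with equal budgets and a high common SINR target. Provided that $d\ge(\log N)^{C_0}$, the count grows like $d^{3/2}$ up to a logarithmic factor, and it covers the array on the scale $d\asymp N^{2/3}$. The results are asymptotic, and we give no bound on $\gamma_0(H)$. They do not cover a target $\gamma$ held fixed as $N$ grows, unequal budgets or targets, or smaller values of $d$.

## 5. APPENDIX

This appendix proves the spectral estimates (11) and (20), and then Lemma 2.

**Spectral estimates.** The eigenvalues of $HH^H$ have joint density [13]

$$\mathcal Z_{K,d}^{-1}\prod_i\lambda_i^de^{-\lambda_i}\prod_{i<j}(\lambda_i-\lambda_j)^2,\qquad\mathcal Z_{K,d}=\prod_{j=1}^Kj!\,(j+d-1)!.$$

As in [11], bound $(\lambda_j-\lambda_{\min})^2$ by $\lambda_j^2$ and integrate. This gives

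$$\Pr[\lambda_{\min}\le x]\le K\frac{\mathcal Z_{K-1,d+2}}{\mathcal Z_{K,d}}\frac{x^{d+1}}{d+1}=\frac{N!\,x^{d+1}}{(K-1)!\,(d+1)!^2}\le\Big(\frac{e^2Nx}{(d+1)^2}\Big)^{d+1}.$$

Deleting $j-1$ rows of $H$ and using interlacing,

$$\Pr\big[s_j>y\,e^2N/(d+j)^2\big]\le y^{-(d+j)},\qquad y\ge1.\tag{23}$$

Taking $y=e$ proves the first part of (11). The second part holds because each diagonal entry of $(HH^H)^{-1}$ is the reciprocal of a Gamma$(d+1)$ variable.

Next, $\mathbb E\sum s_j^2=KN/(d^3-d)$ by [12, Lemma 2.10]. The eigenvalues form a determinantal process with a Hermitian kernel [13], so $\mathrm{Var}\sum f(\lambda_i)\le\mathbb E\sum f(\lambda_i)^2$ for $f\ge0$. By (23), $\mathrm{Var}\sum s_j^2\le\mathbb E\sum s_j^4=O(N^4/d^7)$. Under (8), Chebyshev's inequality gives (20).

**Proof of Lemma 2.** Condition on a spectrum satisfying (11), and set $\delta=d^{-3/16}\le\theta$. Then $\rho m$ and $m/N$ are $\tilde O(\delta^2)$, and

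$$s_1=O(N/d^2),\quad\sum_js_j^2=O(N^2\rho^2),\quad T_2:=\sum_{j>m}s_j=O(N/m),\quad\sum_{j>m}s_j^2=O(N^2\rho^2\delta^2).$$

A unitary factor on the right affects none of the claims. We may therefore write $A=[A_1,A_2]=[U_1D_1,U_2D_2]$, where $[U_1,U_2,V]$ is Haar unitary, $U_1$ has $m$ columns, and $D_1,D_2$ are diagonal with entries $\sqrt{s_j}$. Let $u_n$ and $a_{1n}$ be the rows of $U_1$ and $A_1$, and let $G=A_1A_1^H$. By (10) and polarization,

$$\|u_n\|^2=\tilde O(m/N),\qquad dG_{nn}=1+\tilde O(\theta),\qquad G_{ln}=\tilde O(\rho)\quad(l\ne n).\tag{24}$$

*Step 1: Independent rows.* Realize $U_1$ through the polar decomposition $\Gamma=U_1R$ of an $N\times m$ matrix with i.i.d. $\mathcal{CN}(0,1/N)$ entries. Here $R$ is independent of $[U_1,U_2,V]$, and $R=I+\tilde O(\delta)$ by the standard singular value bounds [10]. Put $E_{nj}=N|\Gamma_{nj}|^2$. Then $b_n=u_nRD_1^2Ru_n^H$.

The matrix $RD_1^2R-D_1^2$ has Frobenius norm $\tilde O(N\rho\delta)$. Its trace is $\sum_n(b_n-\mathbb Eb_n)=\tilde O(\sqrt N\rho)$. Applying (10) given $R$ shows that $b_n=G_{nn}+\tilde O(\rho\delta)$. Again by (10), each row of $A_2$ has power $T_2/N+\tilde O(\rho\delta)$. Thus

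$$p_n=b_n+T_2/N+\tilde O(\rho\theta).\tag{25}$$

*Step 2: A trial noise.* Let $\tau_n=(b_n-\nu_1)_+$, $q_n=N\tau_n/2$ and $Q=\mathrm{diag}(q_n)$. These weights are i.i.d. with mean one. Jensen's inequality gives $\nu_1\ge\mathbb Eb_1-2/N$, so $\tau_n=\tilde O(\rho)$ by (10).

In the next two estimates we truncate the independent summands at their $\tilde O$ bounds. This changes their means by less than any power of $1/N$, by Cauchy–Schwarz. Bernstein's inequality gives

$$q_n=\tilde O(N\rho),\qquad\sum_nq_n=N\big(1+\tilde O(\sqrt\rho)\big),\qquad\sum_nq_n^2=\tilde O(N^2\rho).\tag{26}$$

In particular, $\sum\tau_n=2+\tilde O(\sqrt\rho)$. By (13) and (25), $\nu=\nu_1+T_2/N+\tilde O(\rho\theta)$, which proves (16).

The matrix $\Lambda=\mathbb E[\Gamma^HQ\Gamma]$ is diagonal by phase symmetry, with entries $\mathbb E[q_1E_{1j}]=\tilde O(1)$. Moreover, $\Gamma^HQ\Gamma$ is a sum of independent positive semidefinite matrices of norm at most $L=\tilde O(\rho m)=\tilde O(\delta^2)$. The matrix Bernstein inequality [14] bounds the deviation of such a sum from its mean by $\tilde O(\sqrt{L\|\Lambda\|}+L)$. Since $R=I+\tilde O(\delta)$,

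$$U_1^HQU_1=\Lambda+\tilde O(\delta).\tag{27}$$

Let $P=I-U_1U_1^H$. Given $\Gamma$ and a fixed unit vector $y$, the vector $Vy$ is uniform on the unit sphere of the range of $P$. Apply (10) with $r=Cd$ on a $1/4$-net of the unit sphere of $\mathbb C^d$. With (24) and (26), this gives

$$V^HQV=\frac{\mathrm{tr}(PQ)}{N-m}I+\tilde O\big(\sqrt{d\rho}+d\rho\big)=I+\tilde O(d^{-1/4}).\tag{28}$$

*Step 3: A trial beamformer.* Set

$$Y=QA_1,\qquad\hat Z=-[V^HY,\ 0],\qquad\hat W=A+V\hat Z.$$

This right inverse replaces $a_{1n}$ by $a_{1n}-z_n$, where $z_n=e_n^H\Pi Y$. We now compute its row powers.

Given $\Gamma$, the projector $\Pi$ is uniformly distributed within the range of $P$. Let $\pi_n=\|Pe_n\|=1-\tilde O(\delta^2)$, $f=Pe_n/\pi_n$ and $\beta=f^H\Pi f$. Then $\beta=(d/N)(1+\tilde O(\theta))$. Also $\Pi f=\beta f+\sqrt{\beta(1-\beta)}\,\zeta$, where $\zeta$ is a uniform unit vector orthogonal to $f$ in the range of $P$. Hence $z_n=z_n^{(1)}+z_n^{(2)}$, with

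$$z_n^{(1)}=\beta\big(q_na_{1n}-u_nU_1^HQU_1D_1\big),\qquad z_n^{(2)}=\pi_n\sqrt{\beta(1-\beta)}\;\zeta^HY.$$

For the first term, (24), (26) and (27) give

$$\|z_n^{(1)}\|=\tilde O\big(\rho\sqrt d+\sqrt m/N\big)=\tilde O(\sqrt\rho\,\delta),\qquad\beta q_nG_{nn}=\tau_n/2+\tilde O(\rho\theta).$$

By (10), $\|u_nD_1^2\|=\tilde O(\sqrt N\rho)$ and $u_n\Lambda D_1^2u_n^H=\mathrm{tr}(\Lambda D_1^2)/N+\tilde O(\rho)$. The error in (27) contributes at most

$$\tilde O\big(\beta\,\delta\,\|u_n\|\,\|u_nD_1^2\|\big)=\tilde O\big(\rho d\cdot\delta\cdot\sqrt m\,\rho\big)=\tilde O(\rho\theta)$$

to $z_n^{(1)}a_{1n}^H$. Therefore

$$z_n^{(1)}a_{1n}^H=\tau_n/2-\mu_1+\tilde O(\rho\theta),\qquad\mu_1=d\,\mathrm{tr}(\Lambda D_1^2)/N^2=\tilde O(\rho).$$

For the second term, separate the diagonal and off-diagonal entries of $G$. Equations (24) and (26) give

$$\|QGe_n\|^2=\tilde O(N^2\rho^3),\qquad\|YY^H\|_F=\|QGQ\|_F=\tilde O(N^2\rho^2),\qquad\|Y\|_F^2=\tilde O(N^2\rho/d).$$

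Apply (10) to $\zeta$, using $Ya_{1n}^H=QGe_n$ and $\|f^HY\|^2\le\|YY^H\|_F$. We obtain

$$z_n^{(2)}a_{1n}^H=\tilde O(\rho d^{-1/4}),\qquad\|z_n^{(2)}\|^2=\mu_2+\tilde O(\rho\theta),\qquad\mu_2=d\|PY\|_F^2/N^2=\tilde O(\rho).$$

Neither $\mu_1$ nor $\mu_2$ depends on $n$. With $\mu=2\mu_1+\mu_2$, these estimates combine to give

$$\|\hat w_n\|^2=p_n-\tau_n+\mu+\tilde O(\rho\theta),\qquad\|\hat Z\|_F^2=\sum_n\|z_n\|^2=\tilde O(N\rho).\tag{29}$$

By (16), every row of $\hat W$ has power at most $\nu+\mu+\tilde O(\rho\theta)$. Rows with $q_n>0$ attain this value to within the same error.

To evaluate $\mu$, sum (29) in two ways. Since $V^HA=0$, we have $\sum\|\hat w_n\|^2=T+\|\hat Z\|_F^2$. Expanding the weighted sum and using (28),

$$\sum_nq_n\|\hat w_n\|^2=\sum_nq_np_n-\big(1+\tilde O(d^{-1/4})\big)\|\hat Z\|_F^2.$$

Consequently,

$$N\mu=2+\|\hat Z\|_F^2+\tilde O(N\rho\theta),\qquad N\mu=\frac N2\sum_n\tau_n^2-\|\hat Z\|_F^2+\tilde O(N\rho\theta).\tag{30}$$

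*Step 4: Comparison with the optimum.* The gradient of the weighted power at $\hat W$, along the null space, is

$$J=V^HQ\hat W=\big[(I-V^HQV)V^HY,\ \ V^HQA_2\big].$$

By (28) and (29), the first block has squared Frobenius norm $\tilde O(N\rho d^{-1/2})$. Given $(\Gamma,V)$, each column $u$ of $U_2$ is uniform on a sphere of complex dimension $K-m$. So (10), (12) and (26) give

$$\|V^HQu\|^2=\tilde O(\|QV\|_F^2/N)=\tilde O(\rho d).$$

The second block therefore contributes $\tilde O(\rho dT_2)$, and $\|J\|_F^2=\tilde O(N\rho\theta)$.

Write $Z=\hat Z+\Xi$. Since $V^HQV\succeq\frac34I$,

$$\sum_nq_n\big(\|w_n^\circ\|^2-\|\hat w_n\|^2\big)=2\,\mathrm{Re}\,\mathrm{tr}(\Xi^HJ)+\mathrm{tr}(\Xi^HV^HQV\Xi)\ge\tfrac12\|\Xi\|_F^2-4\|J\|_F^2.$$

The left side is at most $(\alpha-\nu-\mu)\sum q_n+\tilde O(N\rho\theta)$. On the other hand, feasibility of $\hat W$ gives $\alpha\le\nu+\mu+\tilde O(\rho\theta)$. It follows that

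$$\alpha=\nu+\mu+\tilde O(\rho\theta),\qquad\|\Xi\|_F^2=\tilde O(N\rho\theta).\tag{31}$$

By (27) and (28),

$$\|\hat Z\|^2\le\|V^HQV\|\,\|U_1^HQU_1\|\,s_1=\tilde O(N\rho d^{-1/2}).$$

Together with (29) and (31), this proves (14) and shows that $\|Z\|_F^2=\|\hat Z\|_F^2+\tilde O(N\rho\sqrt\theta)$. The first identity in (30) now gives the first expression in (15).

Averaging the two identities in (30) gives $\mu=1/N+\frac14\sum\tau_n^2+\tilde O(\rho\theta)$. By (16), $\tau_n$ and $(p_n-\nu)_+$ differ by $\tilde O(\rho\theta)$, and both have sum $O(1)$. Their sums of squares thus differ by $\tilde O(\rho\theta)$, which gives the second expression in (15). $\square$
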